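\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{\underline{\bf Theorem}}
\newtheorem{assumption}{\underline{\bf Assumption}}
\newtheorem{lemma}{\underline{\bf Lemma}}

\def\trans{^{\rm T}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\av}{_{\rm av}}
\newcommand{\op}{_{\rm op}}
\newcommand{\uk}{\underline{\kappa}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sn}{\mathcal{S}}
\newcommand{\Hs}{\mathcal{H}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\pf}[1]{\par\bigskip\noindent\underline{Proof of #1}:}

\begin{document}

\begin{center}
{\LARGE\bf Data integration with arbitrarily dependent errors: design-specific limits of variable selection with multiple quantiles\par}
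\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}

Suppose that $K$ experiments are run on the same $n$ subjects, each with its own response and its own values of $p$ predictors, and that nothing is assumed about the dependence between the responses. We ask how large the average effect of a predictor on several conditional quantiles must be for exact selection with error probability $\alpha$. Given the predictors of all experiments, the responses have regular densities, and their quantiles are sparse and linear near the levels of interest. The predictors are bounded, sub-Gaussian and well conditioned, with a known law. We bound the minimax signal strength from below and, under growth conditions that allow fewer than $n^{1/3}$ nonzero slopes per quantile, from above. For two broad classes of designs the bounds agree up to constants. The squared threshold is then $\max_{d\le p}\log(d/\alpha)/(n\kappa_d)$, where $\kappa_d$ is an effective number of experiments defined by a factorization norm of the design. If a fixed fraction of each predictor's variance is independent across experiments, this has order $\{\log(1/\alpha)+K^{-1}\log p\}/n$. About $\log p$ experiments therefore remove the factor $\log p$ from the threshold, whatever the copula. In an example of this kind, global minimizers of a penalized pooled check loss still pay that factor, for every choice of weights.

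\bigskip\noindent
\underline{\bf Some Key Words}: Data integration; Factorization norm; Least favorable copula; Minimax variable selection; Quantile regression; Seemingly unrelated regressions.

\medskip\noindent
\underline{\bf Short title}: Data integration with arbitrarily dependent errors

\section{Introduction}\label{sec1}

The seemingly unrelated regressions of \citet{zellner} are the equations
\[
Y_k=X_k\trans\theta_k+\varepsilon_k\quad(k=1,\ldots,K),
\]
observed on the same subjects and linked by their errors. In data integration the equations represent experiments. They involve the same $p$ predictors, but a predictor can take a different value in each experiment, as the expression of a gene does in different tissues. The aim is to find the predictors that matter in at least one experiment, without a model for the joint distribution of the responses \citep{gao}.

We study the quantile version of this problem, introduced by \citet{dai}. Let $X$ be the $K\times p$ matrix with rows $X_k\trans$, put $x_k=(1,X_k\trans)\trans$, and suppose that
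\begin{equation}\label{model}
\pr(Y_k\le x_k\trans\theta^*_{km}\mid X)=\tau_m\quad(k=1,\ldots,K;\ m=1,\ldots,M).
\end{equation}
\citet{dai}, who condition on $X_k$ only, add the check losses of all experiments and levels and apply a group penalty or an information criterion. Their oracle property is for fixed $K$ and needs signals of larger order than $(n^{-1}\log p)^{1/2}$, the familiar threshold for a single experiment. Thus it leaves open how much integration can gain when the dependence is unspecified. They also ask whether weights on the experiments would improve the method.

Much is known when the errors are independent. \citet{lounici} select variables in multi-task regression at root mean square signal strength $\{(1+K^{-1}\log p)/n\}^{1/2}$; see also \citet{obozinski}, \citet{butucea} and, for recent minimax results, \citet{li}. For a given error distribution and a fixed number of parameters, it is classical that the gain from joint estimation depends on how the designs differ \citep{zellner,binkley}, and \citet{jun} construct efficient quantile estimators. For worst-case dependence the known message is negative. \citet{cocci} show that the best way to combine estimates with unknown correlations is to keep a just-identifying subset and discard the others. This suggests that $K$ arbitrarily dependent experiments are worth no more than one.

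We show that the suggestion is correct for one predictor and can be false for many. The copula of the errors may depend on $X$, so it can align the errors with the $K$ values of any single predictor. If those values vary across experiments, however, the errors cannot be aligned with many predictors at once. The factor $\log p$ arises only when many test statistics are noisy simultaneously. We measure this by an effective number of experiments $\kappa_d$, the information that remains when the dependence is least favorable for $d$ predictors together. Our main result is that the minimax signal strength $\beta^*$ for exact selection with error probability $\alpha$ satisfies
\begin{equation}\label{main}
n\beta^{*2}\asymp\Lambda,\qquad \Lambda=\max_{1\le d\le p}\frac{\log(d/\alpha)}{\kappa_d}.
\end{equation}
The assumptions are those of Section \ref{sec2}, which include a known design law and linearity of the quantiles near each $\tau_m$. The lower bound in (\ref{main}) holds for all designs considered there. We prove the matching upper bound under the growth condition (\ref{growth}) for two classes of designs. In the first, a predictor is a subject effect plus independent variation between experiments. In the second, the $K$ values of a predictor have an arbitrary bounded joint law, and the predictors form a well conditioned linear process. For other designs we prove an upper bound with a smaller quantity in place of $\kappa_d$. We know of no earlier determination of the selection threshold as a function of the design when the copula is unrestricted.

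Two further results locate the source of the gain. In an example where (\ref{main}) is free of $\log p$, no weighting of the pooled loss removes that factor. In the same example no method removes it if (\ref{model}) is assumed only conditionally on $X_k$.

Section \ref{sec2} defines $\kappa_d$ and gives the lower bound. Section \ref{sec3} constructs the selector. Section \ref{sec4} establishes (\ref{main}) for the two classes of designs, and Section \ref{sec5} contains the two negative results. Open questions are discussed in Section \ref{sec6}. The Appendix contains the proofs.

\section{Effective number of experiments}\label{sec2}

Fix $\tau_0\in(0,1/4)$, levels $\tau_1,\ldots,\tau_M\in[2\tau_0,1-2\tau_0]$ and a constant $C_0\ge3/\tau_0$. The letters $c$ and $C$ denote positive constants that depend only on $\tau_0$, $M$ and $C_0$, and $a\asymp b$ means $cb\le a\le Cb$. They do not depend on $n$, $K$, $p\ge2$, $q\ge1$ or $\alpha\in(0,1/4]$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|\av$ for the mean absolute value of the components of a vector, and $\|\cdot\|_F$ and $\|\cdot\|\op$ for the Frobenius and operator norms. The symbol $\circ$ is the entrywise product, and $\langle Z,A\rangle=\tr(Z\trans A)$. Coordinates of $\mathbb{R}^{p+1}$ are numbered $0,\ldots,p$, with unit vectors $e_0,\ldots,e_p$.

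We observe $n$ independent copies of $(X,Y)$, where $Y=(Y_1,\ldots,Y_K)\trans$.

\begin{assumption}\label{A1}
For all $k$ and $j$, $|X_{kj}|\le C_0$. For every $k$ and every unit vector $v$, $E(x_k\trans v)^2\ge1/C_0$ and $E\exp\{(x_k\trans v)^2/C_0^2\}\le2$.
\end{assumption}

\begin{assumption}\label{A2}
For every $k$ and every $\tau$ within distance $\tau_0$ of some $\tau_m$, the $\tau$-quantile of $Y_k$ given $X$ is $x_k\trans\theta_k(\tau)$, and $\theta_k(\tau)$ has at most $q$ nonzero slopes.
\end{assumption}

\begin{assumption}\label{A3}
The conditional density $f_k(y\mid X)$ of $Y_k$ is at most $C_0$ and is Lipschitz in $y$ with constant $C_0$. It is at least $1/C_0$ at the quantiles in Assumption \ref{A2}.
\end{assumption}

Assumption \ref{A1} concerns one experiment at a time. Assumptions \ref{A2} and \ref{A3} allow heteroscedasticity and require no moments of the errors. Linearity near $\tau_m$ is used to estimate the conditional density, as in \citet{hendricks}. The copula of $Y$ given $X$ is unrestricted: it may be singular and may vary with $X$ in any measurable way.

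Put $\theta^*_{km}=\theta_k(\tau_m)$, let $\theta^{*(j)}\in\mathbb{R}^{KM}$ collect the slopes of predictor $j$, and let $\A=\{j\ge1:\theta^{*(j)}\ne0\}$. Hold the law of $X$ fixed. Let $\mathcal{P}(\beta)$ consist of all conditional laws of $Y$ that satisfy Assumptions \ref{A2} and \ref{A3} and have $\|\theta^{*(j)}\|\av\ge\beta$ for all $j\in\A$. This is the $L_1$ signal condition of \citet{dai}, divided by $KM$. Within a group the slopes may have any signs and may be zero, and $\A$ may be empty. The minimax signal strength is
\[
\beta^*=\inf\Big\{\beta>0:\ \hbox{some selector $\hat\A$ has }\sup_{\mathcal{P}(\beta)}\pr(\hat\A\ne\A)\le\alpha\Big\}.
\]
Selectors may use $q$, $\alpha$, the constants above and the law of $X$.

For a matrix $A$ with $K$ rows define
\begin{equation}\label{norm}
N(A)^2=\inf_\Sigma\tr(A\trans\Sigma^{-1}A),
\end{equation}
where $\Sigma$ ranges over the positive definite $K\times K$ correlation matrices. If the columns of $A$ are possible shifts of the mean of $Y$, then $N(A)^2$ is their total information under the least favorable Gaussian copula. The function $N$ is a norm. Up to transposition and scaling it is the factorization norm $\gamma_F$ used in differential privacy by \citet{edmonds}.

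Take distinct predictors $j_1,\ldots,j_d$ and vectors $u_{kl}\in\mathbb{R}^{p+1}$ with
\[
K^{-1}\hbox{$\sum_{k=1}^K$}|u_{klj_l}|\ge1\quad(l=1,\ldots,d).
\]
We call the random $K\times d$ matrix $\Delta=(x_k\trans u_{kl})$ a {\em $d$-signal}. Its column $l$ is a shift in which predictor $j_l$ has average effect at least one. The signal is {\em pure} if $u_{kl}$ is a multiple of $e_{j_l}$ for all $k$ and $l$. Define
\begin{equation}\label{kappa}
\kappa_d=d^{-1}\inf_{\Delta\ {\rm pure}}E\{N(\Delta)^2\},\qquad
\uk_d=d^{-1}\inf_{\Delta}\{EN(\Delta)\}^2,
\end{equation}
where both infima include the choice of $j_1,\ldots,j_d$. These numbers depend on the design alone. Lemma \ref{L1} shows that $c\le\uk_d\le\kappa_d\le C\min(d,K)$.

\begin{theorem}\label{T1}
Under Assumption \ref{A1}, $n\beta^{*2}\ge\Lambda/4$, with $\Lambda$ as in (\ref{main}). The bound remains true if $|\A|\le1$ and each error $\varepsilon_k$ is standard normal and independent of $X$.
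\end{theorem}

Since $\kappa_1\asymp1$, the term $d=1$ gives $n\beta^{*2}\ge c\log(1/\alpha)$ for every $K$. So integration cannot improve the worst-case order of precision for a single predictor. The other terms are the cost of multiplicity.

\section{Selection procedure}\label{sec3}

The procedure corrects a pilot estimator by means of instruments, in the spirit of \citet{zhang} and \citet{bck}. The difficulty is that the unknown copula decides which instruments are accurate for which predictors.

Lemma \ref{L3} supplies two kinds of instruments, which depend only on the law of $X$. First, there are functions $y_{kj}(X)$ with
\begin{equation}\label{plain}
|y_{kj}|\le C,\qquad E(y_{kj}x_k)=e_j.
\end{equation}
Second, take distinct predictors $j_1,\ldots,j_d$ and sign vectors $s_1,\ldots,s_d\in\{-1,1\}^K$. There are a nonempty set $J\subset\{1,\ldots,d\}$, positive weights $\omega_l$ with $\sum_{l\in J}\omega_l=1$, and functions $z_l(X)\in\mathbb{R}^K$ $(l\in J)$ such that
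\begin{eqnarray}
&&E(z_{lk}x_k)=K^{-1}s_{lk}e_{j_l},\qquad \|z_l\|_1^2\le4d/\uk_d,\label{unbiased}\\
&&\hbox{$\sum_{l\in J}$}\,\omega_l(z_l\trans\xi)^2\le4\|\xi\|_\infty^2/\uk_d\quad\hbox{for every $X$ and every $\xi\in\mathbb{R}^K$.}\label{bessel}
\end{eqnarray}
We give $z_l$ the label $(j_l,s_l)$. Inequality (\ref{bessel}) holds pointwise. Therefore, however a bounded residual vector $\xi$ depends on $X$, at least one of the statistics $z_l\trans\xi$ has a small second moment.

Let $L=\log(npK/\alpha)$ and choose an integer $D\in\{1,\ldots,p\}$ such that
\begin{equation}\label{growth}
D^2\{qL\log(2K)\}^3\le c\,n,
\end{equation}
where $c$ is sufficiently small. Put $p_d=d$ for $d<D$, $p_D=p$, and $t_d=\lceil\log(16Mp_d^3/\alpha)\rceil$. Split the subjects into four parts of size $\lfloor n/4\rfloor$, one for each step.

\medskip\noindent{\em Step 1: residuals.}
Let $\delta_n^2=n^{-1}qL\log(2K)$, $h=\delta_n^{1/2}$ and $\rho_\tau(x)=x\{\tau-I(x<0)\}$. For every $k$ and every $\tau\in\{\tau_m,\tau_m+h:1\le m\le M\}$, let $\tilde\theta_k(\tau)$ minimize the average of $\rho_\tau(Y_k-x_k\trans\theta)$ over part 1 plus $\lambda\|\theta\|_1$, as in \citet{bc}. Here $\lambda$ is a suitable constant multiple of $(L/n)^{1/2}$. Write $\tilde\theta_{km}=\tilde\theta_k(\tau_m)$. Let $\nu_{km}(X)$ be $h^{-1}x_k\trans\{\tilde\theta_k(\tau_m+h)-\tilde\theta_{km}\}$, truncated to $[0,C_0]$, and set
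\[
\xi_{km}=\nu_{km}(X)\{\tau_m-I(Y_k<x_k\trans\tilde\theta_{km})\}.
\]

The remaining steps are carried out for each $m$ separately. Write $\xi=(\xi_{km})_{k\le K}$ and $W_j=(y_{kj}\xi_{km})_{k\le K}$. The target is the pilot error $\gamma_j=(\theta^*_{kmj}-\tilde\theta_{kmj})_{k\le K}$.

\medskip\noindent{\em Step 2: noisy directions.}
Let $\hat\Gamma_j$ be the average of $K^{-1}W_jW_j\trans$ over part 2. For $d\le D$, let $\Hs_{jd}$ be spanned by its leading $\min(t_d,K)$ eigenvectors. Choose $\Sn_{jd}\subset\{-1,1\}^K$ with
\begin{equation}\label{norming}
|\Sn_{jd}|\le5^{t_d},\qquad \max_{s\in\Sn_{jd}}K^{-1}s\trans a\ge\|a\|\av/2\quad(a\in\Hs_{jd}).
\end{equation}
The sign vectors of a minimal $1/2$-net of the unit sphere of $(\Hs_{jd},\|\cdot\|\av)$ have these properties.

\medskip\noindent{\em Step 3: choice of instruments.}
The library at scale $d$ consists of the functions $z_l$ obtained from all choices of distinct $j_1,\ldots,j_d$ and $s_l\in\Sn_{j_ld}$. Call a member $z$ {\em acceptable} if the average of $(z\trans\xi)^2$ over part 3 is at most $4C_0^2/\uk_d$. Call predictor $j$ {\em settled} at scale $d$ if, for every $s\in\Sn_{jd}$, this library has an acceptable member with label $(j,s)$. Then
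\begin{equation}\label{count}
\hbox{at most $d-1$ predictors are unsettled at scale $d$.}
\end{equation}
Otherwise we could take $d$ unsettled predictors, each with a sign vector for which it fails, and average (\ref{bessel}) over part 3 to find an acceptable instrument for one of them. In particular, all predictors are settled at scale 1. Let $d(j)\le D$ be the largest scale at which $j$ is settled. For each $s\in\Sn_{jd(j)}$ pick an acceptable $z_{js}$ with label $(j,s)$ at that scale.

\medskip\noindent{\em Step 4: correction.}
Let $\bar W_j$ and $T_{js}$ be the averages of $W_j$ and $z_{js}\trans\xi$ over part 4. Let
\begin{equation}\label{est}
\hat\gamma_j\in\mathop{\arg\min}_{a\in\bar W_j+\Hs_{jd(j)}}\ \max_{s\in\Sn_{jd(j)}}|T_{js}-K^{-1}s\trans a|,\qquad
\hat\theta_{kmj}=\tilde\theta_{kmj}+\hat\gamma_{jk}.
\end{equation}
This is a minimum distance estimator of the type used by \citet{yatracos}. Restricting it to $\bar W_j+\Hs_{jd(j)}$ avoids a union bound over all $2^K$ sign patterns of the effects.

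\begin{theorem}\label{T2}
Under Assumptions \ref{A1}--\ref{A3} and (\ref{growth}), with probability at least $1-\alpha$,
\[
\max_{1\le j\le p}\|\hat\theta^{(j)}-\theta^{*(j)}\|\av\le r_n,\qquad
r_n^2=\frac Cn\Big\{\max_{d\le D}\frac{\log(d/\alpha)}{\uk_d}+\frac{\log(p/\alpha)}{\uk_D}\Big\}.
\]
Hence $\hat\A=\{j:\|\hat\theta^{(j)}\|\av>r_n\}$ has error probability at most $\alpha$ on $\mathcal{P}(\beta)$ for every $\beta>2r_n$, and $\beta^*\le2r_n$.
\end{theorem}

The form of the bound resembles the formula $\max_d\sigma_{(d)}\{\log(d+1)\}^{1/2}$ for the order of the largest absolute value of independent normal variables with decreasing standard deviations $\sigma_{(d)}$; see \citet{vanhandel}. Here (\ref{count}) controls the ordered variances for all copulas.

\section{Examples}\label{sec4}

\subsection{Predictors with a common component}\label{sec4.1}

Suppose that, for some $\eta\in[0,1]$,
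\begin{equation}\label{common}
X_{kj}=(1-\eta)^{1/2}U_j+\eta^{1/2}\zeta_{kj}.
\end{equation}
The subject effects $U_1,\ldots,U_p$ may be dependent. The $\zeta_{kj}$ have mean zero and variance one, and are independent of each other and of the subject effects. All these variables are bounded by $C_0$. We read $1/0$ as $\infty$.

\begin{theorem}\label{T3}
Let Assumption \ref{A1} and (\ref{common}) hold.
\begin{enumerate}
\item[(a)] For $1\le d\le p$ we have $\uk_d\asymp\kappa_d\asymp1+\eta\min(d,K)$.
\item[(b)] If (\ref{growth}) holds with $D=\min(p,K,\lceil\eta^{-1}\log p\rceil)$, then
\begin{equation}\label{three}
n\beta^{*2}\asymp\Lambda\asymp\log(1/\alpha)+\log\min(p,1/\eta)+\frac{\log p}{1+\eta K}.
\end{equation}
The same is true if (\ref{growth}) holds with $D=\lceil p^\epsilon\rceil$ for some $\epsilon\in(0,1]$, with constants that also depend on $\epsilon$.
\item[(c)] Let $\eta>0$ and $K\ge2$, and let Assumptions \ref{A2} and \ref{A3} hold, as well as (\ref{growth}) with $D=1$. Put $\bar X_j=K^{-1}\sum_kX_{kj}$. Let $\check\theta_{kmj}$ be $\tilde\theta_{kmj}$ plus the average of
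\[
\{\eta(1-1/K)\}^{-1}(X_{kj}-\bar X_j)\xi_{km}
\]
over the subjects not used in Step 1. With probability at least $1-\alpha$,
\[
\max_{1\le j\le p}\|\check\theta^{(j)}-\theta^{*(j)}\|\av^2\le C(\eta n)^{-1}\{\log(1/\alpha)+K^{-1}\log p\}.
\]
\end{enumerate}
\end{theorem}

For $\eta=0$ the designs coincide, and (\ref{three}) is the threshold of a single experiment. For fixed $\eta>0$ and $K\ge\log p$ it is $\log(1/\alpha)$. Selecting among $p$ predictors then needs the same order of signal as testing one of them. For fixed $\eta>0$, the threshold is attained by the explicit estimator in (c), which uses the law of $X$ only through $\eta$. The middle term of (\ref{three}) comes from copulas that are aligned with about $1/\eta$ predictors, and it does not decrease with $K$.

\subsection{Arbitrary joint law across experiments}\label{sec4.2}

Let $\mu$ be any law on $[-C_0,C_0]^K$ with zero means, unit variances and correlation matrix $R$. Suppose that
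\begin{equation}\label{linear}
X=VB,
\end{equation}
where the $p$ columns of $V$ are independent with law $\mu$. The $p\times p$ matrix $B$ is invertible, and the absolute row and column sums of $B$ and $B^{-1}$ are at most $C_0$. This includes autoregressive correlation between predictors, and it allows $R$ to be singular. Write $\kappa_d(\mu)$ for the value of $\kappa_d$ when $B$ is the identity, and put
\[
\kappa_\infty=\min_{u\in\mathbb{R}^K,\ \|u\|\av=1}N\{\diag(u)R^{1/2}\}^2.
\]

\begin{theorem}\label{T4}
Let Assumption \ref{A1} and (\ref{linear}) hold.
\begin{enumerate}
\item[(a)] For $1\le d\le p$ we have $\uk_d\asymp\kappa_d\asymp\kappa_d(\mu)$.
\item[(b)] We have $\kappa_d(\mu)\le\kappa_\infty$ for all $d$, and $\kappa_d(\mu)\ge c\kappa_\infty$ for $d\ge K^3$. If $R^{1/2}$ has constant diagonal, then $\kappa_\infty=(\tr R^{1/2})^2/K$.
\item[(c)] If (\ref{growth}) holds with $D=\min(p,K^3)$, then $n\beta^{*2}\asymp\Lambda$. The same is true if (\ref{growth}) holds with $D=\lceil p^\epsilon\rceil$ for some $\epsilon\in(0,1]$, with constants that also depend on $\epsilon$.
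\end{enumerate}
\end{theorem}

If $p$ and $K$ grow at most polynomially in $n$ and $q=O(n^{c_1})$ with $c_1<1/3$, then $D=\lceil p^\epsilon\rceil$ satisfies (\ref{growth}) for small $\epsilon$ and large $n$. Formula (\ref{main}) then holds uniformly in $\mu$. The other choices of $D$ in Theorems \ref{T3} and \ref{T4} allow $\log p$ to grow as a power of $n$.

In the setting of (c), suppose that $K\log K\le\log p$. Since $\kappa_\infty\le K$, the terms with $d<K^3$ are at most $C\{\log(1/\alpha)+\kappa_\infty^{-1}\log p\}$, and so
\[
n\beta^{*2}\asymp\log(1/\alpha)+\kappa_\infty^{-1}\log p.
\]
For exchangeable or circulant $R$, the number $\kappa_\infty=(\tr R^{1/2})^2/K$ coincides with the index that \citet{galwey} proposed as an effective number of tests. Here it is computed from the predictors and is a minimax quantity.

\section{Pooled losses and marginal models}\label{sec5}

In this section the design is (\ref{common}) with $\eta=1/2$, and all $U_j$ and $\zeta_{kj}$ are independent symmetric signs. By Theorem \ref{T3}(c), if $K=\lceil\log p\rceil$, $q=1$ and $\log p\le n^{1/4}$, then consistent selection is possible whenever $n\beta^2\to\infty$.

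With $i$ indexing the subjects, consider criteria of the form
\begin{equation}\label{pooled}
\Psi\Big\{\sum_{k=1}^K\sum_{m=1}^Mw_{km}\sum_{i=1}^n\rho_{\tau_m}(Y_{ki}-x_{ki}\trans\theta_{km})\Big\}+\sum_{j=1}^p\Omega(\theta^{(j)}).
\end{equation}
Here $\Psi$ is strictly increasing, the weights are positive, and $\Omega$ is a nondecreasing function of the absolute values of the components of its argument. Taking $\Psi$ linear gives the penalized estimator of \citet{dai} and the weighted version that they propose. Taking $\Psi=\log$ and $\Omega$ proportional to $I(\theta^{(j)}\ne0)$ gives their information criterion.

\begin{theorem}\label{T5}
In this design let $Y_k=\beta X_{k1}+\varepsilon$ for all $k$, where $\varepsilon$ is standard normal and independent of the design variables. Let $n,p\to\infty$ with $\log p=o(n)$ and $\log K=o(\log p)$. If $0<n\beta^2\le c\log p$ for a sufficiently small $c$, then with probability tending to one no criterion (\ref{pooled}) has a global minimizer that selects exactly $\A=\{1\}$.
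\end{theorem}

The event in Theorem \ref{T5} covers all $\Psi$, $\Omega$ and weights simultaneously, so they may be chosen from the data. Weighting the experiments therefore does not achieve what the contrasts $X_{kj}-\bar X_j$ achieve.

These contrasts are valid because (\ref{model}) conditions on all of $X$. The analogous requirement for estimating equations was pointed out by \citet{pepe}. It cannot be dropped.

\begin{theorem}\label{T6}
In this design, replace the conditioning on $X$ in Assumptions \ref{A2} and \ref{A3} by conditioning on $X_k$. If $\log(p/\alpha)\le n$, the resulting threshold satisfies $n\beta^{*2}\ge\log(p/\alpha)/16$ for every $K$.
\end{theorem}

Thus the gain requires that the variation of a predictor between experiments acts on the responses. There is no worst-case gain in order if that variation may be mere measurement noise.

\section{Conclusion and discussion}\label{sec6}

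When the copula is unrestricted, the value of data integration for selection is governed by the way the designs differ. For the designs of Section \ref{sec4}, and under the stated growth conditions, formula (\ref{main}) gives this value up to constants. Integration does not improve the worst-case order of precision for a single predictor, but it can remove the whole cost of multiplicity from the signal strength.

Several questions remain. We have not shown that $\kappa_d$ and $\uk_d$ are comparable for every design. The instruments in Section \ref{sec3} come from a duality argument and need the law of $X$, so that procedure is a theoretical one; the estimator of Theorem \ref{T3}(c) is easy to compute. Condition (\ref{growth}) is not claimed to be optimal. It requires $n$ to exceed a power of $\log p$, and it restricts the number of slopes per quantile more than the rate $O(n^{c_1})$, $c_1<1/2$, that \citet{dai} allow for the model size. Finally, the least favorable copulas in Theorem \ref{T1} depend on $X$. If such dependence is excluded, our upper bounds remain valid but need not be sharp.

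\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix}

Besides the standard inequalities in \citet{blm}, we use three facts. Assumption \ref{A1} and H\"older's inequality give
\begin{equation}\label{moment}
c\|v\|\le E|x_k\trans v|\le\{E(x_k\trans v)^2\}^{1/2}\le C\|v\|.
\end{equation}
Next, let $\bar W$ be the mean of $n$ independent copies of a vector $W$ with $|W|_*\le b$, for some norm $|\cdot|_*$. Let $\sigma^2$ be the supremum of $E(a\trans W)^2$ over the dual unit ball. By Talagrand's inequality \citep{bousquet}, with probability at least $1-e^{-t}$,
\begin{equation}\label{talagrand}
|\bar W-EW|_*\le2E|\bar W-EW|_*+C\{\sigma(t/n)^{1/2}+bt/n\}.
\end{equation}
Last, a $K\times d$ matrix $Z$ with independent centered entries bounded by $C_0$ satisfies
\begin{equation}\label{opnorm}
\pr[\|Z\|\op>C\{(K+d)^{1/2}+t\}]\le2e^{-t^2}\quad(t>0);
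\end{equation}
see \citet[Theorem 4.4.5]{vershynin}.

\begin{lemma}\label{L1}
The function $N$ is a norm on the $K\times d$ matrices. If $A$ has columns $A_l$, then
\begin{enumerate}
\item[(a)] $\sum_l\|A_l\|_\infty^2\le N(A)^2\le\|A\|_F^2$;
\item[(b)] $N(AT)\le N(A)\|T\|\op$, and $N(FG)\le\|G\|_F$ if the rows of $F$ have length at most one;
\item[(c)] $\langle Z,A\rangle\le K^{1/2}\|Z\|\op N(A)$;
\item[(d)] $N(A)^2\le d\min(d,K)\max_{k,l}A_{kl}^2$.
\end{enumerate}
Under Assumption \ref{A1}, $c\le\uk_d\le\kappa_d\le C\min(d,K)$.
\end{lemma}

\pf{Lemma \ref{L1}}
The Cauchy--Schwarz inequality gives $a_k^2\le\Sigma_{kk}\,a\trans\Sigma^{-1}a$. Together with the choice $\Sigma=I_K$ this proves (a). The function $\tr(A\trans\Sigma^{-1}A)$ is jointly convex, so $N^2$ is convex. It is also even, homogeneous of degree two and positive off zero. Hence $N$ is a norm.

The first part of (b) follows from $ATT\trans A\trans\preceq\|T\|\op^2AA\trans$. For the second, let $0<\epsilon<1$ and add a diagonal matrix to $(1-\epsilon)FF\trans$ to obtain a positive definite correlation matrix $\Sigma$. Then $F\trans\Sigma^{-1}F\preceq(1-\epsilon)^{-1}I$, and we let $\epsilon\to0$. Part (c) follows from $\langle Z,A\rangle^2\le\tr(Z\trans\Sigma Z)\tr(A\trans\Sigma^{-1}A)$ and $\tr\Sigma=K$. For (d), use (a), and use (b) with $G$ a multiple of $I_d$.

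The upper bound on $\kappa_d$ follows from (d), applied to $d$ columns of $X$. Jensen's inequality gives $\uk_d\le\kappa_d$. In every column of a $d$-signal some $k$ has $|u_{klj_l}|\ge1$. So (a), Jensen's inequality and (\ref{moment}) give $EN(\Delta)\ge\{\sum_l(E\|\Delta_l\|_\infty)^2\}^{1/2}\ge cd^{1/2}$.

\pf{Theorem \ref{T1}}
Let $P_0,P_1,\ldots,P_d$ be laws of the sample with distinct sets $\A$, and suppose that a selector errs with probability at most $\alpha$ under each. Let $F_l$ be the event that it returns the set belonging to $P_l$. Then $a=d^{-1}\sum_{l\ge1}P_l(F_l)\ge3/4$ and $b=d^{-1}\sum_{l\ge1}P_0(F_l)\le\alpha/d$. Data processing and joint convexity of the Kullback--Leibler divergence give the Fano-type bound
\begin{equation}\label{fano}
d^{-1}\hbox{$\sum_{l=1}^d$}\mathrm{KL}(P_l,P_0)\ge a\log(1/b)-\log2\ge\tfrac14\log(d/\alpha),
\end{equation}
where the last step uses $\log(d/\alpha)\ge2\log2$.

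Fix $d$. By (\ref{kappa}) there are a pure $d$-signal $\Delta$ and a positive definite correlation matrix $\Sigma(X)$ with $E\,\tr\{\Delta\trans\Sigma(X)^{-1}\Delta\}\le2d\kappa_d$. The matrix $\Sigma(X)$ can be chosen measurably from a countable dense set. Given $X$, let $Y$ be normal with covariance $\Sigma(X)$, with mean zero under $P_0$ and mean $\beta\Delta_l$ under $P_l$. Since $\Sigma(X)$ has unit diagonal, each error is standard normal and independent of $X$. These laws belong to $\mathcal{P}(\beta)$, with $\A=\emptyset$ under $P_0$ and $\A=\{j_l\}$ under $P_l$. Moreover
\[
d^{-1}\hbox{$\sum_l$}\mathrm{KL}(P_l,P_0)=(2d)^{-1}n\beta^2E\,\tr\{\Delta\trans\Sigma(X)^{-1}\Delta\}\le n\beta^2\kappa_d.
\]
Comparing with (\ref{fano}) and maximizing over $d$ proves the theorem.

\begin{lemma}\label{L2}
Let Assumptions \ref{A1}--\ref{A3} and (\ref{growth}) hold. With probability at least $1-\alpha/4$, part 1 of the sample is such that, for a new subject and all $k$ and $m$,
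\begin{equation}\label{linearize}
E(\xi_{km}\mid X)=x_k\trans(\theta^*_{km}-\tilde\theta_{km})+r_{km}(X),\qquad E\max_{k,m}|r_{km}(X)|\le C(Dn)^{-1/2}.
\end{equation}
The expectations are conditional on part 1.
\end{lemma}

\pf{Lemma \ref{L2}}
We bound the pilot error by the convexity argument of \citet{vandegeer}. Fix one of the $2KM$ pairs $(k,\tau)$ and put $\varepsilon=Y_k-x_k\trans\theta_k(\tau)$ and $g_v=\rho_\tau(\varepsilon-x_k\trans v)-\rho_\tau(\varepsilon)$. By Assumption \ref{A3}, the conditional density of $\varepsilon$ is at least $1/(2C_0)$ within distance $1/(2C_0^2)$ of zero. Hence there is a constant $c_1$ such that
\[
Eg_v=E\int_0^{x_k\trans v}\{\pr(\varepsilon\le s\mid X)-\tau\}\,ds\ge c_1\|v\|^2\quad\hbox{if }\|v\|_1\le1/(2C_0^3).
\]
Fix a radius $R_0$. By symmetrization, contraction and the bounded differences inequality, with probability at least $1-\alpha/(8KM)$ the average of $g_v$ over part 1 differs from $Eg_v$ by at most $C_1R_0(L/n)^{1/2}$, uniformly in $\|v\|_1\le R_0$. Take $\lambda=4C_1(L/n)^{1/2}$ and $R_0=8(q+1)\lambda/c_1$. Then $R_0\le1/(2C_0^3)$ by (\ref{growth}).

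Let $S$ be the support of $\theta_k(\tau)$. Suppose that $\|v\|_1\le R_0$ and that the penalized objective at $\theta_k(\tau)+v$ is no larger than at $\theta_k(\tau)$. Then
\[
c_1\|v\|^2+\lambda\|v\|_1\le\lambda R_0/4+2\lambda\|v_S\|_1\le\lambda R_0/2+c_1\|v\|^2/2.
\]
Thus $\|v\|_1\le R_0/2$. By convexity every minimizer lies in the ball of radius $R_0$, and so $\|\tilde\theta_k(\tau)-\theta_k(\tau)\|^2\le CqL/n$. This holds for all $2KM$ pairs with probability at least $1-\alpha/4$.

Let $H$ be the largest of the $2KM$ variables $|x_k\trans\{\tilde\theta_k(\tau)-\theta_k(\tau)\}|$. They are sub-Gaussian, so $EH^2\le C\delta_n^2$. Write $f=f_k(x_k\trans\theta^*_{km}\mid X)$. The derivative of the conditional quantile function is the reciprocal of the density at the quantile. By Assumption \ref{A3} this derivative is Lipschitz in $\tau$ near $\tau_m$. Since $h\le\tau_0$ by (\ref{growth}), and $1/f\le C_0$, we obtain $|\nu_{km}-1/f|\le Ch+2H/h$. Also
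\[
|\tau_m-\pr(Y_k<x_k\trans\tilde\theta_{km}\mid X)-f\,x_k\trans(\theta^*_{km}-\tilde\theta_{km})|\le C_0H^2.
\]
Therefore $|r_{km}|\le C(hH+H^2/h)$ and $E\max_{k,m}|r_{km}|\le C\delta_n^{3/2}$. Condition (\ref{growth}) gives $\delta_n^{3/2}\le(Dn)^{-1/2}$.

\begin{lemma}\label{L3}
Under Assumption \ref{A1}, functions satisfying (\ref{plain}), (\ref{unbiased}) and (\ref{bessel}) exist.
\end{lemma}

\pf{Lemma \ref{L3}}
By (\ref{moment}), the functional $x_k\trans v\mapsto v_j$ is well defined and has norm at most $C$ on a subspace of the integrable functions of $X$. A Hahn--Banach extension is represented by a function $y_{kj}$ that satisfies (\ref{plain}).

Now fix $j_1,\ldots,j_d$ and $s_1,\ldots,s_d$. Give the integrable $K\times d$ matrix functions of $X$ the norm $EN(\cdot)$. Consider the subspace of all $\Delta=(x_k\trans u_{kl})$, with unrestricted $u_{kl}$. On it define the linear map
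\[
\pi(\Delta)=\big(K^{-1}\hbox{$\sum_k$}s_{lk}u_{klj_l}\big)_{l\le d},
\]
and on $\mathbb{R}^d$ define the seminorm $\phi(a)=\inf\{EN(\Delta):\pi(\Delta)=a\}$. Let ${\bf1}$ be the vector of ones. If $\pi(\Delta)={\bf1}$, then $\Delta$ is a $d$-signal. Hence $\phi({\bf1})\ge G$, where $G=(d\uk_d)^{1/2}$.

Choose $g\in\mathbb{R}^d$ with $g\trans{\bf1}=\phi({\bf1})$ and $g\trans a\le\phi(a)$ for all $a$. The functional $\Delta\mapsto g\trans\pi(\Delta)$ has norm at most one. A Hahn--Banach extension has the form $E\langle Z(X),\cdot\rangle$, where $\langle Z,A\rangle\le N(A)$ for all matrices $A$. This holds for every $X$ after a change on a null set. Comparing the coefficients of $u_{kl}$ gives
\[
E(Z_{kl}x_k)=K^{-1}g_ls_{lk}e_{j_l}.
\]
If $\|\xi\|_\infty\le1$, Lemma \ref{L1}(b) with $A=\xi(Z\trans\xi)\trans$ gives $\|Z\trans\xi\|^2\le\|Z\trans\xi\|$. Hence $\|Z\trans\xi\|\le\|\xi\|_\infty$ for all $\xi$. In particular, every column has $\|Z_l\|_1\le1$.

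Let $J=\{l:|g_l|\ge G/(2d)\}$. Then $\sum_{l\in J}|g_l|\ge G/2$, so $\sum_{l\in J}g_l^2\ge G^2/(4d)=\uk_d/4$. Put $z_l=Z_l/g_l$ and $\omega_l=g_l^2/\sum_{l'\in J}g_{l'}^2$. Properties (\ref{unbiased}) and (\ref{bessel}) follow.

\pf{Theorem \ref{T2}}
Condition on part 1 and assume the event of Lemma \ref{L2}. Fix $m$. It suffices to show that $\max_j\|\hat\gamma_j-\gamma_j\|\av\le r_n$ with probability at least $1-3\alpha/(4M)$. By (\ref{plain}), (\ref{unbiased}), (\ref{linearize}) and $\uk_d\ge c$,
\begin{equation}\label{bias}
\|EW_j-\gamma_j\|_\infty\le Cn^{-1/2},\qquad|E(z\trans\xi)-K^{-1}s\trans\gamma_j|\le Cn^{-1/2}
\end{equation}
for every instrument $z$ with label $(j,s)$ and scale $d\le D$. We use below that $t_d\le CL$, and that $D^2L^3/n$ is small by (\ref{growth}).

Consider part 2. Let $\Gamma_j=K^{-1}E(W_jW_j\trans)$. The matrix $K^{-1}W_jW_j\trans$ has trace and Frobenius norm at most $C$. By the bounded differences inequality, $\max_j\|\hat\Gamma_j-\Gamma_j\|_F\le C(L/n)^{1/2}$ with probability at least $1-\alpha/(4M)$. Let $\Pi_{jd}$ project onto the orthogonal complement of $\Hs_{jd}$. Since $\|\Pi_{jd}\hat\Gamma_j\Pi_{jd}\|\op\le\tr(\hat\Gamma_j)/t_d$, on this event
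\begin{equation}\label{weak}
\|\Pi_{jd}\Gamma_j\Pi_{jd}\|\op\le C/t_d+C(L/n)^{1/2}\le C/t_d\quad(j\le p;\ d\le D).
\end{equation}

Next condition on parts 1 and 2. The library at scale $d$ is then fixed and has at most $d(p5^{t_d})^d\le\exp(CdL)$ members. Each satisfies $(z\trans\xi)^2\le4C_0^2d/\uk_d$. If $E(z\trans\xi)^2>8C_0^2/\uk_d$, the multiplicative Chernoff bound shows that $z$ is acceptable with probability at most $\exp\{-\lfloor n/4\rfloor/(4d)\}$. By (\ref{growth}) and a union bound, with probability at least $1-\alpha/(4M)$ every acceptable instrument at every scale $d\le D$ satisfies
\begin{equation}\label{variance}
E(z\trans\xi)^2\le8C_0^2/\uk_d.
\end{equation}

Now condition on parts 1--3, and assume (\ref{weak}) and (\ref{variance}). Fix $j$ and write $d=d(j)$, $t=t_d$ and $\Pi=\Pi_{jd}$. Apply (\ref{talagrand}) to $\Pi W_j$ with the norm $K^{-1/2}\|\cdot\|$, which dominates $\|\cdot\|\av$. The expectation term is at most $Cn^{-1/2}$, we have $\sigma^2\le C/t$ by (\ref{weak}), and $t/n\le Cn^{-1/2}$. Together with (\ref{bias}) this gives, with probability at least $1-e^{-t}$,
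\[
a_1=\|\Pi(\bar W_j-\gamma_j)\|\av\le Cn^{-1/2}.
\]
Apply Bernstein's inequality, with failure probability $2e^{-4t}$, to each of the at most $5^t$ statistics $T_{js}$. Using (\ref{bias}), (\ref{variance}) and $dt\le Cn$, we obtain with probability at least $1-e^{-t}$ that
\[
a_2=\max_{s\in\Sn_{jd}}|T_{js}-K^{-1}s\trans\gamma_j|\le C\{t/(n\uk_d)\}^{1/2}+Cn^{-1/2}.
\]

The point $\gamma^\circ=\gamma_j+\Pi(\bar W_j-\gamma_j)$ lies in $\bar W_j+\Hs_{jd}$. The objective in (\ref{est}) is at most $a_1+a_2$ at $\gamma^\circ$, and hence also at $\hat\gamma_j$. As $\hat\gamma_j-\gamma^\circ\in\Hs_{jd}$, inequality (\ref{norming}) gives $\|\hat\gamma_j-\gamma^\circ\|\av\le4(a_1+a_2)$. Thus, with probability at least $1-2e^{-t_d}$,
\begin{equation}\label{single}
\|\hat\gamma_j-\gamma_j\|\av^2\le(5a_1+4a_2)^2\le Cn^{-1}(1+t_d/\uk_d).
\end{equation}

A predictor with $d(j)=d<D$ is unsettled at scale $d+1$. By (\ref{count}), therefore, at most $p_d$ predictors have $d(j)=d$, for each $d\le D$. So (\ref{single}) fails for some $j$ with probability at most
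\[
2\hbox{$\sum_{d\le D}$}\,p_de^{-t_d}\le\frac{\alpha}{8M}\hbox{$\sum_{d\ge1}$}d^{-2}\le\frac{\alpha}{4M}.
\]
Finally $t_d\le C\log(p_d/\alpha)$, and $1\le C\log(1/\alpha)/\uk_1$ by Lemma \ref{L1}. The right side of (\ref{single}) is thus at most $r_n^2$. The statement about $\hat\A$ follows from the triangle inequality.

\pf{Theorem \ref{T3}}
(a) Let $\Delta$ consist of $d$ columns of $X$. Apply Lemma \ref{L1}(b) to its common component, which has equal rows, and Lemma \ref{L1}(d) to the rest. This gives $N(\Delta)\le C_0d^{1/2}+C_0\{\eta d\min(d,K)\}^{1/2}$, which bounds $\kappa_d$ from above.

For an arbitrary $d$-signal put $Z_{kl}=\sign(u_{klj_l})\zeta_{kj_l}$. Then $E\langle Z,\Delta\rangle\ge\eta^{1/2}Kd$. By (\ref{opnorm}), $\|Z\|\op\le C(K+d)^{1/2}$ outside an event of probability at most $2e^{-(K+d)}$. By (\ref{moment}) and Lemma \ref{L1}(a), $(E\Delta_{kl}^2)^{1/2}\le CEN(\Delta)$. So this event contributes at most $CKde^{-(K+d)/2}EN(\Delta)\le CEN(\Delta)$ to $E\langle Z,\Delta\rangle$. Lemma \ref{L1}(c) now yields
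\[
\eta^{1/2}Kd\le C\{K(K+d)\}^{1/2}EN(\Delta).
\]
Hence $\uk_d\ge c\eta Kd/(K+d)$. Since also $\uk_d\ge c$, part (a) follows.

(b) The choices $d=1$, $d=\min(p,\lceil1/\eta\rceil)$ and $d=p$ show that $\Lambda$ is at least a constant times each term on the right of (\ref{three}). Conversely, $\log d/\{1+\eta\min(d,K)\}$ is at most $\log p/(1+\eta K)$ if $d\ge K$, and at most $1+\log\min(p,1/\eta)$ if $d<K$. This evaluates $\Lambda$.

By Theorems \ref{T1} and \ref{T2} and part (a), it remains to check that $\log(p/\alpha)/\kappa_D\le C\Lambda$. If $D=p$ or $D=K$, then $\kappa_D\asymp\kappa_p$. If $D=\lceil\eta^{-1}\log p\rceil\le K$, then $\kappa_D\ge c\log p$. If $D=\lceil p^\epsilon\rceil$, then $\log(p/\alpha)\le\epsilon^{-1}\log(D/\alpha)$. The inequality holds in each case.

(c) Condition on part 1, assume the event of Lemma \ref{L2}, and fix $m$. Let $\bar\zeta_j=K^{-1}\sum_k\zeta_{kj}$ and $W_j'=\{(\zeta_{kj}-\bar\zeta_j)\xi_{km}\}_{k\le K}$. The correction in $\check\theta$ is the average of $W_j'/\{\eta^{1/2}(1-1/K)\}$. The entries of $W_j'$ are bounded, and (\ref{linearize}) gives
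\[
\|EW_j'-\eta^{1/2}(1-1/K)\gamma_j\|_\infty\le Cn^{-1/2}.
\]
Let $\sigma_j^2$ be the maximum of $E(K^{-1}s\trans W_j')^2$ over sign vectors, attained at $s_j$. For a set $S$ of $d$ predictors let $Z$ have entries $s_{jk}(\zeta_{kj}-\bar\zeta_j)$, $k\le K$, $j\in S$. The matrix $(s_{jk}\bar\zeta_j)$ has expected squared Frobenius norm $d$. Hence (\ref{opnorm}) gives
\[
\hbox{$\sum_{j\in S}$}\sigma_j^2=K^{-2}E\|Z\trans\xi\|^2\le C_0^2K^{-1}E\|Z\|\op^2\le C(1+d/K).
\]
The $d$th largest $\sigma_j^2$ is therefore at most $C(1/d+1/K)$. Apply (\ref{talagrand}) to the corresponding $W_j'$, with the norm $\|\cdot\|\av$ and $t=\log(4Md^2/\alpha)\le Cn^{1/2}$. The expectation term is at most $Cn^{-1/2}$, and $(1/d+1/K)t\le C\{\log(1/\alpha)+K^{-1}\log p\}$. The failure probabilities, summed over $d$ and $m$, total at most $\alpha/2$. This proves (c).

\pf{Theorem \ref{T4}}
(a) Let $V_{[d]}$ denote the first $d$ columns of $V$. By Lemma \ref{L1}(b), $d\kappa_d(\mu)$ is the minimum of $E\{N(w\circ V_{[d]})^2\}$ over the $K\times d$ matrices $w$ whose columns have $\|w_l\|\av=1$, or equivalently $\|w_l\|\av\ge1$.

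We first compare the first two moments of $N(w\circ V_{[d]})$. Put $\omega^2=\sum_l\|w_l\|_\infty^2$. Replacing column $l$ of $V$ changes the norm by at most $2C_0\|w_l\|_\infty$, so by the Efron--Stein inequality its variance is at most $2C_0^2\omega^2$. Let $k(l)$ maximize $|w_{kl}|$. By Lemma \ref{L1}(a) the norm is at least $Q=(\sum_lw_{k(l)l}^2V_{k(l)l}^2)^{1/2}$. Since $EQ^2=\omega^2$ and $Q\le C_0\omega$, we have $EQ\ge\omega/C_0$. Therefore
\begin{equation}\label{twomoments}
\omega^2\le E\{N(w\circ V_{[d]})^2\}\le C\{EN(w\circ V_{[d]})\}^2.
\end{equation}

A nonnegative square matrix with row and column sums at most one is a convex combination of partial permutation matrices \citep{mirsky}. So each of $B/C_0$ and $B^{-1}/C_0$ is a convex combination of matrices $P$ with entries in $\{0,\pm1\}$ and at most one nonzero entry in each row and column. For such a $P$, the matrix $w\circ(VP)_{[d]}$ has the law of $w\circ V_{[d]}$ with columns multiplied by $0$ or $\pm1$. Lemma \ref{L1}(b) and Minkowski's inequality give $\kappa_d\le C_0^2\kappa_d(\mu)$.

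Conversely, write a $d$-signal as $\Delta_{kl}=u_{kl0}+\sum_iV_{ki}v_{kli}$, where $v_{kl}$ is $B$ times the slope part of $u_{kl}$. Put $w_{kl}=u_{klj_l}=(B^{-1}v_{kl})_{j_l}$. By the decomposition of $B^{-1}$, the matrix $w/C_0$ is a convex combination of matrices $w'$ with entries $w'_{kl}=\sigma_lv_{kli(l)}$. Here $\sigma_l\in\{0,\pm1\}$ and $i(1),\ldots,i(d)$ are distinct. Let $V'$ be an independent copy of $V$, and let $\epsilon_1,\ldots,\epsilon_p$ be independent random signs. The columns of $V-V'$ are independent and symmetric. So the matrix with entries
\[
\sigma_l\epsilon_{i(l)}\hbox{$\sum_i$}\epsilon_i(V_{ki}-V'_{ki})v_{kli}
\]
has expected norm at most $2EN(\Delta)$. Its conditional expectation given $V$ has entries $w'_{kl}V_{ki(l)}$. Jensen's inequality gives $EN(w'\circ V_{[d]})\le2EN(\Delta)$, and thus $EN(w\circ V_{[d]})\le2C_0EN(\Delta)$. With (\ref{twomoments}) we obtain $\kappa_d(\mu)\le C\uk_d$, which proves (a).

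(b) Take all columns of $w$ equal to $u$, and take $\Sigma$ in (\ref{norm}) nonrandom. This gives $\kappa_d(\mu)\le\kappa_\infty$. Next let $w$ attain $\kappa_d(\mu)$, with $\|w_l\|_1=K$, and put $A=w\circ V_{[d]}$. If $\Sigma$ is a correlation matrix, so is $(\Sigma+I_K)/2$. Also $\|(\Sigma+I_K)^{-1}\|_F\le K^{1/2}$, and $E(AA\trans)=\sum_l\diag(w_l)R\,\diag(w_l)$. Hence
\[
\tr(A\trans\Sigma^{-1}A)\ge\tr\{(\Sigma+I_K)^{-1}AA\trans\}\ge d\kappa_\infty/2-K^{1/2}\|AA\trans-E(AA\trans)\|_F.
\]
By independence of the columns, $\|w_l\|^2\le K\|w_l\|_\infty$ and (\ref{twomoments}),
\[
E\|AA\trans-E(AA\trans)\|_F^2\le C_0^4\hbox{$\sum_l$}\|w_l\|^4\le C_0^4K^2d\kappa_d(\mu).
\]
Taking the infimum over $\Sigma$ and then expectations gives $\kappa_\infty/2\le\kappa_d(\mu)+C_0^2\{K^3\kappa_d(\mu)/d\}^{1/2}$. Since $\kappa_d(\mu)\ge1$ by (\ref{twomoments}), the claim for $d\ge K^3$ follows.

Suppose that all diagonal entries of $R^{1/2}$ equal $a$. The rows of $a^{-1/2}R^{1/4}$ have unit length, so Lemma \ref{L1}(b) gives $N(R^{1/2})^2\le a\|R^{1/4}\|_F^2=Ka^2$. Lemma \ref{L1}(c) with $Z=\diag\{\sign(u)\}$ gives $Ka\le K^{1/2}N\{\diag(u)R^{1/2}\}$ whenever $\|u\|\av=1$. Thus $\kappa_\infty=Ka^2$.

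(c) As in Theorem \ref{T3}(b), it suffices to show $\log(p/\alpha)/\kappa_D\le C\Lambda$. If $D=\min(p,K^3)$, then $\kappa_D\asymp\kappa_p$ by (a) and (b). If $D=\lceil p^\epsilon\rceil$, then $\log(p/\alpha)\le\epsilon^{-1}\log(D/\alpha)$.

\pf{Theorem \ref{T5}}
All statements below hold simultaneously in $k$ and $m$, with probability tending to one. Let $b_m$ be the standard normal $\tau_m$-quantile and $\psi_{mi}=\tau_m-I(\varepsilon_i<b_m)$.

Let $j^*$ maximize $\sum_iU_{ij}\sign(\varepsilon_i)$ over $j\ge2$. These sums are independent sums of $n$ random signs. Each exceeds $xn^{1/2}$ with probability at least $e^{-Cx^2}$ for $1\le x\le cn^{1/2}$. So the maximum is at least $c(n\log p)^{1/2}$. Condition on all $U_{ij}$ and on the signs of the $\varepsilon_i$. The variables $X_{kij^*}\psi_{mi}$, $i=1,\ldots,n$, are then independent and bounded, with means $2^{-1/2}\min(\tau_m,1-\tau_m)U_{ij^*}\sign(\varepsilon_i)$. Hoeffding's inequality and $\log K=o(\log p)$ give a constant $c_2$ such that
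\begin{equation}\label{spurious}
\hbox{$\sum_i$}X_{kij^*}\psi_{mi}\ge c_2(n\log p)^{1/2}.
\end{equation}

Put $t=c_3(n^{-1}\log p)^{1/2}$, with $c_3$ chosen below, and assume $|\beta|\le t$. For each $k$, divide the subjects into three groups according to the value of $X_{k1}$. Every group has at least $n/5$ members. By the Dvoretzky--Kiefer--Wolfowitz inequality and $\log(2K)=o(nt^2)$, the empirical distribution function of the errors in each group is uniformly within $o(t)$ of the normal one. Consequently:
\begin{enumerate}
\item[(i)] the sample $\tau_m$-quantiles of the errors, in each group and overall, are $b_m+o(t)$;
\item[(ii)] the sum of $\psi_{mi}$ over each group is $o(nt)$, so $\sum_iX_{ki1}\psi_{mi}=o(nt)$;
\item[(iii)] at most $7nt$ subjects have $|\varepsilon_i-b_m|\le7t$.
\end{enumerate}

Fix $k$ and $m$, and let $\ell_j(a)=\min_b\sum_i\rho_{\tau_m}(Y_{ki}-b-aX_{kij})$. The value $\ell(0)=\ell_j(0)$ does not depend on $j$. If $|a|\le t$, then $|\beta X_{ki1}-aX_{kij}|\le3t$, and by (i) the minimizing intercept is within $4t$ of $b_m$. On this range of $(a,b)$ each residual is within $7t$ of $\varepsilon_i-b_m$. By (iii), the one-sided derivatives of the loss in $a$ differ there from $-\sum_iX_{kij}\psi_{mi}$ by at most $10nt$. With (\ref{spurious}) and (ii) we get
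\begin{eqnarray*}
\ell_{j^*}(a)&\le&\ell(0)-(c_2/c_3-10)nta\quad(0\le a\le t),\\
\ell_1(a)&\ge&\ell(0)-11nt|a|\quad(|a|\le t).
\end{eqnarray*}
For any $a$, the loss $\ell_1(a)$ is at least the loss from fitting a separate constant in each group. By convexity, (i) and (ii), the latter is at least $\sum_i\rho_{\tau_m}(\varepsilon_i-b_m)-o(nt^2)$. Hence $\ell_1(a)\ge\ell_1(\beta)-o(nt^2)\ge\ell(0)-12nt^2$.

With $c_3=c_2/23$ these bounds give $\ell_{j^*}\{\min(|a|,t)\}<\ell_1(a)$ for every $a\ne0$. Take any parameter that selects $\{1\}$, with slopes $a_{km}$. Replace predictor 1 by $j^*$, with slopes $\min(|a_{km}|,t)$, and refit the intercepts. The penalty does not increase, none of the $KM$ losses increases, and at least one decreases. So the parameter does not minimize (\ref{pooled}).

\pf{Theorem \ref{T6}}
Let $a=1/\tau_0$, and let $\varepsilon$ be independent of the design variables, with density
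\[
g(y)=(2a+2)^{-1}\exp\{-\max(|y|-a,0)\}.
\]
For $\tau\in[\tau_0,1-\tau_0]$ its quantile $b_\tau$ lies in $[-a+1,a-1]$. Let $\beta\le1/4$. Put $Y_k=\varepsilon$ for all $k$ under $P_0$, and $Y_k=2^{1/2}\beta U_j+\varepsilon$ for all $k$ under $P_j$, $j=1,\ldots,p$.

We have $E(2^{1/2}U_j\mid X_k)=X_{kj}$ and $|\beta X_{kj}-2^{1/2}\beta U_j|\le1$. As $g$ is constant on $[-a,a]$, under $P_j$
\[
\pr(Y_k\le b_\tau+\beta X_{kj}\mid X_k)=\tau+g(0)E(\beta X_{kj}-2^{1/2}\beta U_j\mid X_k)=\tau.
\]
The conditional density is a mixture of shifts of $g$, and it equals $g(0)\ge\tau_0/3$ at these quantiles. So the modified assumptions hold, with $\A=\{j\}$ and $\|\theta^{*(j)}\|\av=\beta$.

The function $\log g$ is Lipschitz with constant one. A shift by $s\le1$ therefore has Kullback--Leibler divergence at most $s(e^s-1)\le2s^2$. Revealing the $U_j$ cannot decrease the divergence, so $\mathrm{KL}(P_j,P_0)\le4n\beta^2$. By (\ref{fano}) with $d=p$, no selector succeeds if $n\beta^2<\log(p/\alpha)/16$. All such $\beta$ are at most $1/4$, which completes the proof.

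\end{document}
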